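# Momentum lets minibatch SGD ignore benign nonconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A popular explanation for the success of stochastic gradient descent (SGD) is that its noise smooths away small local minima. Existing guarantees of this kind inject artificial noise or assume that the smoothing takes place. We study unmodified methods on a loss within uniform distance $\nu$ of a Polyak–Łojasiewicz function, and find that momentum is decisive. SGD with heavy-ball momentum reaches global error $O(\sqrt\nu)$ in polynomial time under any sub-Gaussian gradient noise with uniformly nondegenerate covariance. The noise may be discrete, anisotropic and state dependent. For constant isotropic covariance the error is $O(\nu)$, which is optimal. Without momentum, the worst-case error of constant-step SGD under Gaussian noise is $\Theta(\nu^{2/3})$. On finite sums its error can stay above an absolute constant for arbitrarily small $\nu$, under every stable warm-up and decay schedule. The upper bounds use the fact that a heavy-ball step shrinks phase-space volume by a factor independent of the loss.

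## 1 Introduction

Many learning problems take the form
$$f^\star=\min_{x\in\mathbb R^d}\big[f(x)=\mathbb E_{\xi\sim\mathcal D}f(x,\xi)\big],$$
where $\mathcal D$ is a data distribution or the uniform distribution on a training set. For nonconvex $f$, the standard theory of SGD promises only a stationary point (Ghadimi and Lan, 2013). In practice, stochastic methods often pass over many poor local minima.

Kleinberg, Li and Yuan (2018) proposed that SGD effectively minimizes $f$ convolved with its own noise. Vardhan and Stich (2022) developed this idea for losses with a hidden decomposition
$$f=g+h, \tag{1}$$
where $g$ is well behaved, $h$ creates local minima, and the algorithm sees only stochastic gradients of $f$. They proved global convergence for *perturbed SGD*, which evaluates gradients at randomly displaced points. They asked whether this displacement is needed, called for a direct analysis of SGD, and suggested studying momentum.

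A direct analysis faces two obstacles. Minibatch noise takes finitely many values, so one step of it need not smooth anything. Its covariance depends on the iterate, so the iterates need not follow a Gibbs distribution. For bounded Lipschitz $h$, we show that plain SGD can indeed fail and that momentum overcomes both obstacles.

**Contributions.** Let $|h|\le\nu$. In this summary, the dimension, the noise level and the Lipschitz constant of $h$ are fixed.

- SGD with momentum attains global error $O(\sqrt\nu)$ under general nondegenerate noise (Theorem 6.1 and Corollary 6.2). No noise is injected during the run. The curvature of $h$ affects the running time polynomially and does not affect the error.
- With constant isotropic covariance, the error is $O(\nu)$ (Theorem 6.3).
- With Gaussian noise, the worst-case error of optimally tuned constant-step SGD is $\Theta(\nu^{2/3})$ (Theorem 7.1).
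- For every small $\nu$ there is a smooth finite sum on which plain SGD has constant error at all times, even with averaging, while momentum attains error $O(\nu)$ (Theorem 7.2).

## 2 Related Works

| Gradient noise | Plain SGD | SGD with momentum |
|---|---|---|
| Isotropic Gaussian | $\Theta(\nu^{2/3})$ | $\Theta(\nu)$ |
| Covariance $s^2I$ | $\Omega(1)$ | $\Theta(\nu)$ |
| Covariance at least $s^2I$ | $\Omega(1)$ | $O(\sqrt\nu)$ |

*Table 1. Worst-case error in $g$ as $\nu\to0$, as proved here. Section 7 specifies the stepsize rules covered by the lower bounds.*

**Explicit smoothing.** Hazan, Levy and Shalev-Shwartz (2016), Jin et al. (2018) and Vardhan and Stich (2022) choose a smoothing distribution and sample from it. Kleinberg et al. (2018) treat SGD itself, but assume that the loss becomes one-point convex after convolution with one step of noise. We make no assumption on a convolved loss.

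**Approximate convexity and injected noise.** Belloni et al. (2015) obtain error $O(d\nu)$ for convex $g$ by simulated annealing. Risteski and Li (2016) show that at high accuracy this is optimal, up to logarithms, given polynomially many function values. Zhang, Liang and Charikar (2017), Raginsky, Rakhlin and Telgarsky (2017) and Gao, Gürbüzbalaban and Zhu (2022) analyze Langevin methods with added Gaussian noise. Wei, Damian and Lee (2026) show that averaged Langevin dynamics emulates smoothing in planted models. They identify the data-dependent covariance as an obstacle to treating minibatch SGD.

**General gradient noise.** Cheng et al. (2020) approximate SGD by a diffusion with state-dependent noise. Azizian et al. (2024) describe its long-run law for vanishing stepsize through an energy that depends on the noise. Neither result gives a guarantee in terms of $\sup|h|$.

**Momentum.** Momentum can speed up escape from saddle points (Wang, Lin and Abernethy, 2020). In other settings it gives little or no gain (Kidambi et al., 2018), including the limit of small learning rates on a fixed loss (Wang et al., 2024). In our setting the effective learning rate may be far larger than the inverse curvature of $h$.

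**Sources of the techniques.** The constant Jacobian of the heavy-ball map is well known (França et al., 2020). Relating volume contraction to the entropy of random maps goes back to Furstenberg (1963) and Baxendale (1989). Bedrossian, Blumenthal and Punshon-Smith (2022) combine a Fisher-information version with hypoellipticity. Our main test function is inspired by velocity averaging (Golse et al., 1988). The lower bounds adapt the noise-driven ratchet of Büttiker (1987), and Theorem 7.1 uses the observation that rapid oscillations of a loss act as noise (Kong and Tao, 2020).

## 3 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $g^\star=\min g$. A function $g$ is $\mu$-Polyak–Łojasiewicz (PŁ) if
$$|\nabla g(x)|^2\ge2\mu\,(g(x)-g^\star)\qquad\text{for all }x.$$
The gradient noise and its covariance are
$$w(x,\xi)=\nabla f(x,\xi)-\nabla f(x),\qquad \Sigma(x)=\mathbb E_\xi[w(x,\xi)w(x,\xi)^\top].$$
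In theorems and proofs, $c$, $C$ and $O(\cdot)$ denote or hide absolute constants unless stated otherwise.

## 4 SGD with Momentum

We study the stochastic heavy-ball method
$$x_{t+1}=x_t-\gamma\nabla f(x_t,\xi_t)+\beta(x_t-x_{t-1})$$
with independent samples $\xi_t\sim\mathcal D$. Plain SGD is the case $\beta=0$. Define the effective stepsize $a$, the time step $\delta$ and the velocity $v_t$ by
$$a=\frac{\gamma}{1-\beta},\qquad\delta=\sqrt\gamma,\qquad v_t=\frac{x_t-x_{t-1}}\delta .$$

**Algorithm 1 (SGD with momentum).** The inputs are $a$, $\gamma$, $T$, a point $\bar x$ and a radius $r\in(0,1]$. Set $\beta=1-\gamma/a$.

1. Draw $(x_0-\bar x,\,v_0)$ uniformly from $[-r,r]^{2d}$.
2. For $t=0,\dots,T-1$, sample $\xi_t\sim\mathcal D$ and set
$$v_{t+1}=\beta v_t-\delta\nabla f(x_t,\xi_t),\qquad x_{t+1}=x_t+\delta v_{t+1}. \tag{2}$$

The radius enters our bounds only through $\log(1/r)$. We measure performance at a uniformly random iterate and write
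$$\bar{\mathbb E}[\varphi]=\frac1T\sum_{t=0}^{T-1}\mathbb E\,\varphi(x_t,v_t).$$

**Standard approach.** Treating $\nabla h$ as a bias in the gradient of $g$ gives error of order $\sup|\nabla h|^2/\mu$. This does not improve as $h$ shrinks in amplitude. Smoothing arguments improve it by integrating by parts against the density of the last perturbation. Minibatch noise has no density.

**Our approach.** For each sample, the map (2) multiplies volume by exactly $\beta^d$. Hence the new state carries, on average over a long run, at most about $d\log(1/\beta)$ nats of information about the last sample. Different samples shift the velocity by different vectors, so the velocity distribution must be insensitive to such shifts. This yields an approximate integration by parts in $v$ (Lemma A.4). Averaging $\nabla h$ along short straight lines then transfers the integration by parts to $x$.

## 5 Setting and Assumptions

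### 5.1 Main Assumptions

**Assumption 5.1 (Noise).** The function $w$ is measurable, and there are $s,\sigma,B>0$ such that for every $x$,
$$\mathbb E\,w(x,\xi)=0,\qquad \Sigma(x)\succeq s^2I,\qquad \operatorname{tr}\Sigma(x)\le\sigma^2,\qquad \mathbb E\,e^{|w(x,\xi)|^2/B^2}\le2 .$$

We require no density, no symmetry and no continuity in $x$. A finite sum with bounded noise and uniformly nondegenerate gradient covariance qualifies.

**Assumption 5.2 (Structure).** The loss has the form (1) with $g,h\in C^2$. The function $g$ is $\mu$-PŁ with $\|\nabla^2g\|\le L$ and $\mu\le L$. The perturbation satisfies
$$|h|\le\nu,\qquad|\nabla h|\le G,\qquad\|\nabla^2h\|\le M.$$
Both Hessians are $M$-Lipschitz.

The roughness $M$ may be arbitrarily large. It enters only the following condition on the hyperparameters.

Let $\Pi$ be the sum of $2$, $d$, $g(\bar x)-g^\star$, $\log(1/r)$, and the positive numbers $L,\mu,\nu,G,M,s,\sigma,B,a$ together with their reciprocals. For $\epsilon\in(0,1]$, call $(a,\gamma,T)$ **$\epsilon$-admissible** if
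$$a\le1/L,\qquad T\ge\max\{3,\gamma^{-3/2}\},\qquad\gamma\le\Big(\frac{\epsilon}{\Pi\log T}\Big)^{C_0},$$
where $C_0$ is a sufficiently large absolute constant. Every $a\le1/L$ has an admissible completion with $T=\operatorname{poly}(\Pi/\epsilon)$.

### 5.2 Illustrative Example

The Rastrigin-type function
$$f(x)=\tfrac12|x|^2+\frac\nu d\sum_{j=1}^d\cos\big(G\sqrt d\,x_j/\nu\big)$$
satisfies Assumption 5.2. For small $\nu$ it has at least $(cG^2/\nu)^d$ local minima, some with value close to $G^2/2$. So the guarantee of reaching a local minimum does not improve as $\nu\to0$.

## 6 Convergence Analysis

The proofs are in Appendices A and B.

### 6.1 Gradient Norm Convergence

**Theorem 6.1.** Under Assumptions 5.1 and 5.2, Algorithm 1 with $\epsilon$-admissible parameters satisfies
$$\bar{\mathbb E}|\nabla g|^2\le C\Big(La\sigma^2+L\nu+\frac{d\,G^2\nu}{a s^2}\Big)+\epsilon .$$

The first term is the usual noise floor. The third replaces the squared bias $G^2$ of the standard approach, and it vanishes with the amplitude of $h$.

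### 6.2 Global Convergence

**Corollary 6.2.** Suppose also that $\nu\le\sigma^2s^2/(dLG^2)$, and take $a=\frac{G}{\sigma s}\sqrt{d\nu/L}$. There are $\gamma$ and $T=\operatorname{poly}(\Pi)$ such that
$$\bar{\mathbb E}[g-g^\star]+\bar{\mathbb E}[f-f^\star]\le\frac C\mu\Big(\frac\sigma s\,G\sqrt{Ld\nu}+L\nu\Big).$$

### 6.3 Convergence under Isotropic Noise

**Theorem 6.3.** Let Assumptions 5.1 and 5.2 hold with $\Sigma(x)=s^2I$ for all $x$. Take $\epsilon$-admissible parameters with $\tau:=as^2/2\ge\nu$. Then
$$\bar{\mathbb E}|\nabla g|^2\le e^2Ld\tau+\epsilon .$$
If $g$ is $\mu$-strongly convex, then also
$$\bar{\mathbb E}[g-g^\star]\le e^2d\tau+\epsilon.$$

Only the covariance must be constant. The law of the noise may still be discrete and vary arbitrarily with $x$.

### 6.4 Discussion of Results

If $\nu\le s^2/(2L)$, we can take $\tau=\nu$. For strongly convex $g$ the error is then $O(d\nu)$, independently of $G$, $M$ and the condition number. This matches the guarantee of simulated annealing.

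The linear dependence on $\nu$ cannot be improved for the error in $g$. Fix a smooth compactly supported $\phi$ with $|\phi|\le1$, $|\phi''|\le1/2$ and $\phi'(0)\ne0$. The loss $x^2/2$ is within $\nu$ of both strongly convex functions $x^2/2\pm\nu\phi(x/\sqrt\nu)$. Their minimizers are at distance of order $\sqrt\nu$, so no output is $o(\nu)$-optimal for both.

## 7 Comparison with Plain SGD

We now set $\beta=0$. The proofs are in Appendix C.

### 7.1 Stochastic Online Setting

Gaussian noise is a favorable case for the smoothing explanation. Let $d=1$, $g(x)=x^2/2$ and $\nabla f(x,\xi)=f'(x)+s\xi$ with $\xi\sim N(0,1)$. Averaging over a larger batch amounts to decreasing $s$.

**Theorem 7.1.** Let $0<\nu\le1/3$.

(a) For every $\gamma\in(0,1/2]$ and $s\in(0,1]$ there is a smooth $h$ with $|h|\le\nu$, $|h'|\le3$ and $M=O((\nu\gamma s)^{-2})$ such that SGD with stepsize $\gamma$, started at any point, satisfies
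$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,g(x_t)\ge c\,\nu^{2/3}.$$

(b) If $s=1$ and $\gamma=\nu^{2/3}$, then $\limsup_t\mathbb E\,g(x_t)\le C\nu^{2/3}$ for every $h\in C^1$ with $|h|\le\nu$ and $|h'|\le3$.

Part (b) is the one-step smoothing argument of Kleinberg et al. Part (a) shows that its exponent is exact.

### 7.2 Finite-Sum Setting

Call a deterministic stepsize sequence *unimodal* if it is nondecreasing up to some time and nonincreasing afterwards. This includes constant steps and polynomial, cosine or step decay, with or without warm-up.

**Theorem 7.2.** There is an absolute constant $L$ such that the following holds for every sufficiently small $\nu$. There is an average $f$ of $O(\nu^{-2})$ smooth functions on $\mathbb R^2$ with two properties.

1. Assumptions 5.1 and 5.2 hold with $g(x,y)=\frac12(x^2+Ly^2)$, $\Sigma\equiv s^2I$ and $M=O(\nu^{-2})$. The numbers $G$, $B$, $s$ and $1/s$ are bounded by absolute constants.
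2. Run SGD from a point with first coordinate at least $1$, using any unimodal stepsizes in $(0,2/L]$. Then every deterministic convex combination $\hat z$ of the iterates, and in particular every iterate, satisfies
$$\mathbb E\,g(\hat z)-g^\star\ge\tfrac18,\qquad\mathbb E\,f(\hat z)-f^\star\ge\tfrac18-2\nu .$$

The interval $(0,2/L]$ contains every stepsize that is stable on $g$. On the same instance and with the same oracle, Theorem 6.3 gives error $O(\nu)$ after $\operatorname{poly}(1/\nu)$ momentum steps.

## 8 Discussion and Outlook

For bounded Lipschitz perturbations, the question of Vardhan and Stich has a two-part answer. Plain SGD cannot in general replace explicit smoothing. SGD with momentum converges globally using only its own noise.

The results have limits. We do not know whether the exponent $1/2$ in Corollary 6.2 is optimal. The upper bounds need $\beta$ polynomially close to $1$ and a slightly random initial velocity, and they concern a random iterate. They do not cover the unbounded perturbations that Vardhan and Stich also allow. Theorem 7.2 uses one sample per step and does not cover cyclic schedules. The most useful extension would be to degenerate covariance, which occurs in overparametrized models.

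## References

- Azizian, Iutzeler, Malick, Mertikopoulos (2024). What is the long-run distribution of stochastic gradient descent? A large deviations analysis. ICML.
- Baxendale (1989). Lyapunov exponents and relative entropy for a stochastic flow of diffeomorphisms. Probab. Theory Related Fields.
- Bedrossian, Blumenthal, Punshon-Smith (2022). A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations. Invent. Math.
- Belloni, Liang, Narayanan, Rakhlin (2015). Escaping the local minima via simulated annealing. COLT.
- Büttiker (1987). Transport as a consequence of state-dependent diffusion. Z. Phys. B.
- Cheng, Yin, Bartlett, Jordan (2020). Stochastic gradient and Langevin processes. ICML.
- França, Sulam, Robinson, Vidal (2020). Conformal symplectic and relativistic optimization. NeurIPS.
- Furstenberg (1963). Noncommuting random products. Trans. AMS.
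- Gao, Gürbüzbalaban, Zhu (2022). Global convergence of stochastic gradient Hamiltonian Monte Carlo for nonconvex stochastic optimization. Operations Research.
- Ghadimi, Lan (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim.
- Golse, Lions, Perthame, Sentis (1988). Regularity of the moments of the solution of a transport equation. J. Funct. Anal.
- Hazan, Levy, Shalev-Shwartz (2016). On graduated optimization for stochastic non-convex problems. ICML.
- Jin, Liu, Ge, Jordan (2018). On the local minima of the empirical risk. NeurIPS.
- Kidambi, Netrapalli, Jain, Kakade (2018). On the insufficiency of existing momentum schemes for stochastic optimization. ICLR.
- Kleinberg, Li, Yuan (2018). An alternative view: when does SGD escape local minima? ICML.
- Kong, Tao (2020). Stochasticity of deterministic gradient descent. NeurIPS.
- Raginsky, Rakhlin, Telgarsky (2017). Non-convex learning via stochastic gradient Langevin dynamics. COLT.
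- Risteski, Li (2016). Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS.
- Vardhan, Stich (2022). Tackling benign nonconvexity with smoothing and stochastic gradients. arXiv:2202.09052.
- Wang, Lin, Abernethy (2020). Escaping saddle points faster with stochastic momentum. ICLR.
- Wang, Malladi, Wang, Lyu, Li (2024). The marginal value of momentum for small learning rate SGD. ICLR.
- Wei, Damian, Lee (2026). Improved high-dimensional estimation with Langevin dynamics and stochastic weight averaging. ICLR; arXiv:2603.06028.
- Zhang, Liang, Charikar (2017). A hitting time analysis of stochastic gradient Langevin dynamics. COLT.

## A Additional Technical Tools

In Appendices A and B the parameters are admissible. We write $O_*(X)$ for a quantity bounded in absolute value by $(\Pi\log T)^CX$, with $C$ independent of $C_0$. We choose $C_0$ last, so every term $O_*(\sqrt\delta)$ below is at most $\epsilon$. Note that $1-\beta=\delta^2/a\le1/2$ and $T\ge\delta^{-3}$.

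Write $w_t=w(x_t,\xi_t)$ and define the energy
$$\mathcal E(x,v)=g(x)-g^\star+\tfrac12|v|^2,\qquad\mathcal E_t=\mathcal E(x_t,v_t).$$
Smoothness gives $|\nabla g|^2\le2L\mathcal E$. In one-step computations we drop the index $t$ and mark time $t+1$ with a prime.

### A.1 One Step Progress

Define
$$H(x,v)=f(x)+\tfrac12|v|^2-\tfrac\delta2\,v\cdot\nabla f(x),\qquad K(x,v)=v\cdot\nabla g(x).$$

**Lemma A.1.** With $N=1+\mathcal E+|w|^2$,
$$H'-H=-\delta\,v\cdot w+\delta^2\Big(\tfrac12|w|^2+\tfrac12\nabla f\cdot w-\frac{|v|^2}a\Big)+O_*(\delta^3N^2), \tag{3}$$
$$K'-K=\delta\big(v^\top\nabla^2g\,v-\nabla g\cdot(\nabla f+w)\big)+O_*(\delta^2N^2). \tag{4}$$

*Proof.* The trapezoid rule gives
$$f(x')-f(x)=\tfrac\delta2\,v'\cdot\big(\nabla f(x)+\nabla f(x')\big)+O(M\delta^3|v'|^3).$$
Up to this remainder,
$$H'-H=\tfrac12(v+v')\cdot\big(v'-v+\delta\nabla f(x)\big)=-\tfrac12(v+v')\cdot\Big(\frac{\delta^2}av+\delta w\Big).$$
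Substituting $v'=v-\delta(\nabla f+w)-\delta^2v/a$ gives (3). For (4), write
$$K'-K=v'\cdot\big(\nabla g(x')-\nabla g(x)\big)+(v'-v)\cdot\nabla g(x)$$
and expand $\nabla g$ to first order. ∎

### A.2 Moments

**Lemma A.2.** For all $t\le T$, we have $\mathbb E\,\mathcal E_t^{20}=O_*(1)$.

*Proof. A crude bound.* Put $z=\nabla h(x)+w$, so that $\delta\nabla g(x)=\beta v-v'-\delta z$. Smoothness of $g$ and $a\le1/L$ give
$$g(x')+\tfrac\beta2|v'|^2-g(x)-\tfrac\beta2|v|^2\le-\frac{\delta^2}{2a}|v'|^2-\delta\,z\cdot v'\le\frac a2|z|^2 .$$
Summing over time shows that $\mathcal E_t$ has $L^{40}$ norm $O_*(T)$. By Cauchy–Schwarz, it now suffices to find $R=O_*(1)$ with
$$\mathbb P\big(\max_{t\le T}\mathcal E_t>R\big)\le2T^{-100}.$$

*A high-probability bound.* Take $R=\Pi^{C_1}\log T$, with an absolute constant $C_1$ fixed below. Set
$$V=H-g^\star+\frac{\delta}{2aL}K,\qquad\theta=\frac1{2a\sigma^2}.$$
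Suppose $\mathcal E\le R$ and $|w|\le B\log T$. Then $|V-\mathcal E|\le\nu+1$ both before and after the step. Lemma A.1 gives
$$V'-V=-\delta\,v\cdot w+\delta^2\Xi+O_*(\delta^3),$$
where $\Xi$ is a quadratic polynomial in $w$. Since $-\nabla g\cdot\nabla f\le\frac12(G^2-|\nabla g|^2)$,
$$\mathbb E_\xi\Xi\le-\frac{|v|^2}{2a}-\frac{|\nabla g|^2}{4aL}+\frac{G^2}{4aL}+\frac{\sigma^2}2 .$$

Expand $e^{\theta(V'-V)}$ to second order. Since $\mathbb P(|w|>B\log T)\le2e^{-\log^2T}$, removing the restriction on $w$ from the resulting polynomial changes its mean by $O_*(\delta^3)$. Also $\frac\theta2\mathbb E_\xi(v\cdot w)^2\le|v|^2/(4a)$. Using the PŁ inequality, we obtain on $\{\mathcal E\le R\}$
$$\mathbb E_\xi\big[e^{\theta V'}\mathbf 1_{\{|w|\le B\log T\}}\big]\le e^{\theta V}\Big[1+\theta\delta^2\Big(\frac{G^2}{4aL}+\frac{\sigma^2}2+1-\frac{\mu\,\mathcal E}{2aL}\Big)\Big].$$
The inner parenthesis is positive only when $\mathcal E$ is at most a fixed power of $\Pi$. So the right side is at most $e^{\theta V}+e^{Q}$, where $Q$ is a fixed power of $\Pi$ that does not depend on $C_1$. Enlarge $Q$ so that also $\theta V_0\le Q$.

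Stop the process when $\mathcal E_t$ first exceeds $R$, and kill it when some $|w_t|$ exceeds $B\log T$. Summing the last inequality and applying Markov's inequality gives
$$\mathbb P\big(\max_{t\le T}\mathcal E_t>R\big)\le2Te^{-\log^2T}+(T+1)\,e^{Q-\theta(R-\nu-1)}.$$
For large $C_1$ this is at most $2T^{-100}$. ∎

### A.3 Balance Laws

Call a scalar or vector function of $(x,v)$ *tame* if its value, its derivative and the local Lipschitz constant of its derivative are all $O_*((1+\mathcal E)^2)$.

On the segment between two consecutive states, $1+\mathcal E=O_*(1+\mathcal E_t+|w_t|^2)$. Lemma A.2 and the tail assumption therefore bound the expectation of every Taylor remainder used below.

**Lemma A.3.** For every tame $\psi$,
$$\bar{\mathbb E}\big[v\cdot\nabla_x\psi-\nabla f\cdot\nabla_v\psi\big]=O_*(\delta). \tag{5}$$
Moreover,
$$\bar{\mathbb E}|v|^2=\frac a2\,\bar{\mathbb E}\operatorname{tr}\Sigma+O_*(\delta). \tag{6}$$

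*Proof.* By Taylor expansion,
$$\mathbb E[\psi'-\psi]=\delta\,\mathbb E[v\cdot\nabla_x\psi-\nabla f\cdot\nabla_v\psi]+O_*(\delta^2).$$
Sum over $t$ and divide by $\delta T$. The boundary term is $O_*(1/(\delta T))$, which proves (5).

For (6), take expectations in (3), sum over $t$ and divide by $\delta^2T$. The boundary term is $O_*(1/(\delta^2T))=O_*(\delta)$. ∎

### A.4 Integration by Parts without a Noise Density

**Lemma A.4.** For every tame vector field $\Phi:\mathbb R^{2d}\to\mathbb R^d$,
$$\bar{\mathbb E}[\operatorname{div}_v\Phi]\le\frac1{2s^2}\,\bar{\mathbb E}|\Phi|^2+\frac da+O_*(\delta). \tag{7}$$

*Proof.* Let $Z_t=(x_t,v_t)$ and $Y_t=(x_t,v_{t+1})$. We bound the mutual information $I(Y_t;\xi_t)$ from both sides.

*Upper bound.* For fixed $\xi$, the map $Z_t\mapsto Y_t$ is a measurable bijection that multiplies Lebesgue measure by $\beta^d$, by Fubini's theorem. The shear $Y_t\mapsto Z_{t+1}$ preserves Lebesgue measure. Each $Z_t$ thus has a bounded density and finite second moment, so its differential entropy $\operatorname{Ent}(Z_t)$ is finite. Since $\xi_t$ is independent of $Z_t$,
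$$I(Y_t;\xi_t)=\operatorname{Ent}(Y_t)-\operatorname{Ent}(Y_t\mid\xi_t)=\operatorname{Ent}(Z_{t+1})-\operatorname{Ent}(Z_t)+d\log\frac1\beta .$$

We have $\operatorname{Ent}(Z_0)=2d\log(2r)$. Lemma A.2 gives $\mathbb E|Z_T-(\bar x,0)|^2=O_*(T^2)$. Gaussians maximize entropy at a given second moment, so $\operatorname{Ent}(Z_T)\le O_*(1)$. Therefore
$$\frac1T\sum_{t<T}I(Y_t;\xi_t)\le\frac{d\,\delta^2}a+O_*(\delta^3). \tag{8}$$

*Lower bound.* For $y=(x,v)$ define
$$F(y,\xi)=-\delta\,w(x,\xi)^\top\Sigma(x)^{-1}\Phi(y).$$
Write $v_{t+1}=\tilde v-\delta w_t$, where $\tilde v=\beta v_t-\delta\nabla f(x_t)$ does not depend on $\xi_t$. Expand $\Phi$ around $(x_t,\tilde v)$. The constant term contributes zero in expectation. The linear term contributes $\delta^2\operatorname{tr}(\Sigma^{-1}\,\nabla_v\Phi\,\Sigma)=\delta^2\operatorname{div}_v\Phi$. Hence
$$\mathbb E\,F(Y_t,\xi_t)=\delta^2\,\mathbb E\operatorname{div}_v\Phi(Z_t)+O_*(\delta^3).$$
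For an independent sample $\tilde\xi$,
$$\mathbb E\,F(Y_t,\tilde\xi)=0,\qquad\mathbb E\,F(Y_t,\tilde\xi)^2\le\frac{\delta^2}{s^2}\,\mathbb E|\Phi(Z_t)|^2+O_*(\delta^3).$$
Under both laws, $\mathbb E|F|^3=O_*(\delta^3)$.

Let $\hat F$ be $F$ clipped to $[-1,1]$. Then $|F-\hat F|\le|F|^3$ and $e^{\hat F}\le1+F+F^2/2+2|F|^3$. The Donsker–Varadhan inequality states that $\mathrm{KL}(P\|Q)\ge\mathbb E_P\hat F-\log\mathbb E_Qe^{\hat F}$ for bounded $\hat F$. Apply it to the joint law of $(Y_t,\xi_t)$ and the product of its marginals:
$$I(Y_t;\xi_t)\ge\delta^2\,\mathbb E\Big[\operatorname{div}_v\Phi(Z_t)-\frac{|\Phi(Z_t)|^2}{2s^2}\Big]-O_*(\delta^3).$$
Average over $t$ and compare with (8). ∎

## B Deferred Proofs

### B.1 General Noise (Proofs of Theorem 6.1 and Corollary 6.2)

Apply (5) to $\psi=v\cdot\nabla g$ and use (6):
$$\bar{\mathbb E}|\nabla g|^2\le\tfrac12La\sigma^2-\bar{\mathbb E}[\nabla g\cdot\nabla h]+O_*(\delta). \tag{9}$$
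It remains to control the cross term.

*Removing large gradients.* Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Put $u=\chi(|\nabla g|/G)\nabla g$. Then $\|\nabla u\|\le CL$, and $|\nabla f|\le4G$ wherever $u\ne0$. Since $u=\nabla g$ unless $|\nabla g|\ge2G$,
$$|(\nabla g-u)\cdot\nabla h|\le\tfrac12|\nabla g|^2 . \tag{10}$$

*Averaging along lines.* Set $S=\sqrt\nu/G$ and
$$q(x,v)=\int_0^S\Big(1-\frac{t^2}{S^2}\Big)\nabla h(x+tv)\,dt,\qquad p(x,v)=\frac2{S^2}\int_0^Sh(x+tv)\,dt .$$
Then $|q|\le\frac23\sqrt\nu$ and $|p|\le2G\sqrt\nu$. Integration by parts in $t$ gives
$$(v\cdot\nabla_x)\,q=-\nabla h(x)+\nabla_vp .$$

Let $\psi=u\cdot q$ and $\Phi=pu-\psi\nabla f$. Both are tame. The last identity yields
$$v\cdot\nabla_x\psi-\nabla f\cdot\nabla_v\psi=-u\cdot\nabla h+\operatorname{div}_v\Phi+q\cdot(\nabla u)v .$$
We have $|q\cdot(\nabla u)v|\le CL(\nu+|v|^2)$. So (5) and (6) imply
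$$-\bar{\mathbb E}[u\cdot\nabla h]\le-\bar{\mathbb E}[\operatorname{div}_v\Phi]+CL(\nu+a\sigma^2)+O_*(\delta). \tag{11}$$

*Integrating by parts.* The bounds on $p$ and $q$ give $|\Phi|\le5G\sqrt\nu\,|\nabla g|$. Apply (7) to $-\lambda\Phi$ with $\lambda=s^2/(50G^2\nu)$, and divide by $\lambda$:
$$-\bar{\mathbb E}[\operatorname{div}_v\Phi]\le\tfrac14\bar{\mathbb E}|\nabla g|^2+\frac{50\,dG^2\nu}{as^2}+O_*(\delta). \tag{12}$$

Combining (9)–(12) gives
$$\tfrac14\bar{\mathbb E}|\nabla g|^2\le CL(a\sigma^2+\nu)+\frac{50\,dG^2\nu}{as^2}+O_*(\delta),$$
which proves Theorem 6.1.

In Corollary 6.2, the condition on $\nu$ ensures $a\le1/L$. Take $\epsilon=\min\{1,L\nu\}$. Then use the PŁ inequality and $f-f^\star\le g-g^\star+2\nu$. ∎

### B.2 Isotropic Noise (Proof of Theorem 6.3)

Here (6) reads $\bar{\mathbb E}|v|^2=d\tau+O_*(\delta)$. For a tame field $\Psi$ and $|\lambda|\le1$, apply (7) to $\Phi=2v/a+\lambda\Psi$. The terms of order zero in $\lambda$ equal $2d/a$ on both sides, up to $O_*(\delta)$. What remains is
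$$\lambda\,\bar{\mathbb E}\Big[\operatorname{div}_v\Psi-\frac{v\cdot\Psi}\tau\Big]\le\frac{\lambda^2}{2s^2}\bar{\mathbb E}|\Psi|^2+O_*(\delta).$$
Taking $\lambda=\pm\sqrt\delta$ gives
$$\bar{\mathbb E}\Big[\operatorname{div}_v\Psi-\frac{v\cdot\Psi}\tau\Big]=O_*(\sqrt\delta). \tag{13}$$

Let $b(x)=\nabla g(x)$. In the strongly convex case, also allow $b(x)=x-\arg\min g$. Put
$$\psi=e^{h/\tau}\,b\cdot v,\qquad\Psi=\psi\,\nabla h .$$
Both are tame, because $|h|\le\tau$. Direct differentiation gives
$$v\cdot\nabla_x\psi-\nabla f\cdot\nabla_v\psi=e^{h/\tau}\big(v^\top\nabla b\,v-b\cdot\nabla g\big)+\frac{v\cdot\Psi}\tau-\operatorname{div}_v\Psi .$$
For both choices, $b\cdot\nabla g\ge0$. Equations (5) and (13) therefore imply
$$e^{-1}\,\bar{\mathbb E}[b\cdot\nabla g]\le e\,\sup\|\nabla b\|\;d\tau+O_*(\sqrt\delta).$$
The choice $b=\nabla g$ proves the first claim. The other choice proves the second, since then $b\cdot\nabla g\ge g-g^\star$. ∎

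## C Hard Examples for Plain SGD

### C.1 Gaussian Noise (Proof of Theorem 7.1)

Following Kleinberg et al., put $y_{t+1}=x_t-\gamma f'(x_t)$. For $t\ge1$ we have $x_t=y_t-\gamma s\xi_{t-1}$, so $\mathbb Ex_t^2=\mathbb Ey_t^2+\gamma^2s^2$. The sequence $y_t$ is a Markov chain with transition
$$y'=y-\gamma\Delta,\qquad\Delta=y+(1-\gamma)s\xi+h'(y-\gamma s\xi).$$
Its second moments are bounded in time, because $h'$ is bounded.

**Part (b).** Gaussian integration by parts gives $|\mathbb E\,h'(y-\gamma\xi)|\le\nu/\gamma$. Hence
$$\mathbb E\,y'^2\le(1-\gamma)y^2+2\nu|y|+16\gamma^2\le(1-\gamma/2)y^2+2\nu^2/\gamma+16\gamma^2 .$$
With $\gamma=\nu^{2/3}$ this gives $\limsup_t\mathbb Ey_t^2\le36\nu^{2/3}$.

**Part (a).** We combine a slow wave with a fast wave of varying amplitude. The fast wave acts as extra noise that is stronger on one side of each slow well.

Let $\Lambda$ be a large absolute constant. Constants in $O(\cdot)$ below do not depend on it. Define
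$$\omega=\frac1{\Lambda\gamma},\qquad\theta=\min\Big\{\Lambda^{-2},\frac\nu{2\Lambda\gamma}\Big\},\qquad\ell=\frac{\nu\gamma s}{\Lambda^3},$$
$$A(z)=\frac1{1+\frac12\cos z},\qquad k(z)=\sqrt{4A(z)-2(1-\gamma)^2s^2},$$
$$h(x)=-\frac\theta\omega\sin(\omega x)+\ell\,k(\omega x)\sin(x/\ell).$$
Since $2/3\le k^2\le8$, the function $h$ has the stated bounds.

Expand $\Delta$ and $\Delta^2$. One integration by parts in $\xi$ shows that each term containing $\cos(x/\ell)$ or $\cos(2x/\ell)$ gains a factor $O(\ell/(\gamma s))=O(\theta/\Lambda)$ in expectation. The remaining term of $h'$ has size $O(\ell\omega)=O(\theta/\Lambda)$. The slow phases satisfy $|\omega x-\omega y|\le|\xi|/\Lambda$. Thus
$$\mathbb E\Delta=y-\theta\cos\omega y+O(\theta/\Lambda),\qquad\mathbb E\Delta^2=2A(\omega y)+O(y^2+1/\Lambda). \tag{14}$$

The function $(\frac14-\cos z)/A(z)$ has mean zero over a period. So there is a periodic $\chi$ with
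$$\chi''(y)=\frac\theta\gamma\cdot\frac{\frac14-\cos\omega y}{A(\omega y)}.$$
It satisfies $\chi'=O(\theta\Lambda)$, $\chi''=O(\theta/\gamma)$ and $\chi'''=O(\theta/(\Lambda\gamma^2))$.

Let $V(y)=y+\chi(y)$ and expand $V(y-\gamma\Delta)$ to second order. The remainder is $O(\gamma\theta\min\{\Delta^2,|\Delta|^3/\Lambda\})$, whose mean is $O(\gamma\theta(y^2+1/\Lambda))$. By (14) and $\theta\le\Lambda^{-2}$,
$$\frac{\mathbb EV(y')-V(y)}\gamma=\theta\cos\omega y+\theta\Big(\frac14-\cos\omega y\Big)+O\Big(|y|+y^2+\frac\theta\Lambda\Big)\ge\frac\theta8-C(|y|+y^2).$$
Since $2A\ge4/3$, equation (14) also gives
$$\frac{\mathbb Ey'^2-y^2}\gamma\ge\gamma-C(y^2+\theta^2).$$

Let $m$ be any limit point of $\frac1T\sum_{t\le T}\mathbb Ey_t^2$. Averaging the two inequalities over time gives $m\ge c\theta^2$ and $\gamma\le C(m+\theta^2)$. Hence $m\ge c(\gamma+\theta^2)$. Finally, either $\gamma\ge\nu^{2/3}$ or $\theta\ge c\nu^{1/3}$. ∎

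### C.2 Finite Sums (Proof of Theorem 7.2)

The loss is separable. The second coordinate has loss $Ly^2/2$ and independent noise $\pm s$. We construct the first coordinate and show that $\mathbb Ex_t\ge1/2$ for all $t$. The theorem then follows from Jensen's inequality.

The loss will slope away from the optimum on a set $\mathcal F$ where most component gradients vanish. SGD therefore spends most of its time on that set.

**Parameters.** Let $\rho$ be a small absolute constant with $1/\rho\in\mathbb N$. Constants $C$ below do not depend on $\rho$. Set
$$L=2\rho^{-4},\qquad\Gamma=30/\rho,$$
so all stepsizes are at most $\rho^4$. Choose $\ell$ with $1/(4\ell)\in\mathbb N$ such that $\lambda:=\lceil\Gamma\rho^{-4}\rceil\ell$ lies in $[c\nu/2,c\nu]$, for a small absolute constant $c$. Put
$$\gamma_c=\lambda/\Gamma,\qquad N=\lceil\rho^{-4}/\ell\rceil.$$
Call $[\frac34,\frac34+\lambda]$ and $[1,1+\lambda]$ the *gates*.

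**The loss.** Choose three smooth functions:

- $\Theta:\mathbb R\to[0,3]$ has period $1$ and mean $1$, and vanishes on $[\frac12,1]$.
- $\chi:\mathbb R\to[0,1]$ equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$.
- $\zeta:\mathbb R\to[0,1]$ equals $1$ on the gates, vanishes at distance at least $\lambda$ from them, and has $j$th derivative $O(\lambda^{-j})$ for $j\le2$.

Put $W(x)=1-\chi(x)+\chi(x)\Theta(x/\ell)(1-\zeta(x))$, so $0\le W\le3$. Define $f$ by $f(0)=0$ and
$$f'(x)=-1+(x+1)W(x).$$
Then $h=f-x^2/2$ has derivative $(x+1)(W-1)$, so $|h'|\le8$. Integration by parts gives $|h|\le C(\ell+\lambda)\le\nu$. Also $M=O(\ell^{-2})$.

Let $\mathcal F$ be the union of the gates and all intervals $[(j+\frac12)\ell,(j+1)\ell]\subset[-2,2]$ with $j\in\mathbb Z$. On $\mathcal F$ we have $f'=-1$. Define the transition set
$$\mathcal T=\{x:0<\operatorname{dist}(x,\mathcal F)<\rho^3\ell\}.$$

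**The noise.** Let $\xi=(J,U,U')$ have independent entries, where $J$ is Bernoulli$(\rho)$ and $U,U'$ are uniform on $N$ equally spaced points from $-1$ to $1$. Set
$$P=1-\frac J\rho(1+U),\qquad s^2=\mathbb EP^2\in\Big[\frac1\rho,\frac2\rho\Big],\qquad Q=\frac{sU'}{\sqrt{\mathbb EU'^2}}.$$
Then $P$ and $Q$ are independent and centered, both have variance $s^2$, and $|Q|\le2s$.

Take a smooth $\phi:\mathbb R\to[0,\pi/2]$ equal to $0$ on $\mathcal F$ and to $\pi/2$ outside $\mathcal F\cup\mathcal T$. Let
$$w(x,\xi)=P\cos\phi(x)+Q\sin\phi(x),\qquad f(x,\xi)=f(x)+\int_0^xw(z,\xi)\,dz .$$
The noise has variance $s^2$ everywhere. Together with the second coordinate, this gives a uniform average of $2N^2/\rho$ smooth functions, and part 1 follows.

On $\mathcal F$ the stochastic gradient is $-J(1+U)/\rho$. It is never positive, and it vanishes when $J=0$.

**Range of the iterates.** Stochastic gradients are bounded by $\Gamma$ on $[-2s-4,3]$. For $|x|>3$ the update is $x'=(1-\gamma)x-\gamma Q$. It follows that $x_t\ge-2s-4$ always, and that a step from $x>3$ ends above $2$.

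**Small steps cannot cross a gate.** Suppose $\gamma_t<\gamma_c$. Inside a gate the iterate does not move left. From the right of a gate, it moves by at most $\lambda$ or ends above $2$. Thus such steps preserve both $[1,\infty)$ and $[\frac34,\infty)$.

By unimodality, the times with $\gamma_t\ge\gamma_c$ form an interval $[t_1,t_2)$, possibly empty or infinite. If it is empty, then $x_t\ge1$ for all $t$ and we are done. Otherwise $x_t\ge1$ for $t\le t_1$.

**Large steps mostly end in $\mathcal F$.** Call a step *spread* if, conditionally on the past and on all but one of the entries of $\xi_t$, its endpoint is uniform on an $N$-term arithmetic progression whose span lies in $[\gamma_c,1]$. For $t\in[t_1,t_2)$:

- from $\mathcal F$, the iterate stays put if $J=0$, and the step is spread if $J=1$;
- from $\mathcal T$, the step is spread if $J=1$, since $\max\{\cos\phi,\sin\phi\}\ge1/\sqrt2$;
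- from every other point, the step is spread.

Consider an $\ell$-periodic set of density $p$ with at most two intervals per period. Counting points shows that a spread step lands in it with probability at most
$$p+C\Big(\frac\ell{\gamma_c}+\frac1{N\ell}\Big)\le p+C\rho^4 .$$
So a spread step lands in $\mathcal T$ with probability at most $\rho^2$, and in $[-2,2]\setminus\mathcal F$ with probability at most $3/4$.

Let $\omega(x)=(2-|x|)_+$, and put
$$q_t=\mathbb P(x_t\in\mathcal T),\qquad b_t=\mathbb E\big[\omega(x_t)\mathbf 1_{\{x_t\notin\mathcal F\}}\big].$$
One step increases $\omega$ by at most $\Gamma\rho^4$. Therefore
$$q_{t+1}\le(1-\rho)q_t+\rho^2,\qquad b_{t+1}\le\tfrac34b_t+2\rho+2q_t+\Gamma\rho^4 .$$
Solving these recursions gives
$$b_t\le C\rho+C(1-\rho)^{t-t_1}\qquad(t_1\le t\le t_2). \tag{15}$$

**Large steps keep the iterate away from the optimum.** Let $D(x)=(1-x)_+$. We have $f'\le-1$ on $\mathcal F\cup(-\infty,-1]$, $f'(x)=x$ for $x\le-3$, and $f'\le5$ on $[-1,1]$. Hence
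$$Df'\le-\tfrac14D^2+12\,\omega\,\mathbf 1_{\mathcal F^c}.$$
For $u_t=\mathbb E\,D(x_t)^2$ this gives
$$u_{t+1}\le(1-\gamma_t/2)\,u_t+\gamma_t\big(24\,b_t+\rho^4\Gamma^2\big),\qquad u_{t_1}=0 .$$
The geometric term in (15) contributes at most $C\rho^4/\rho$ in total. Thus $u_t\le C\rho$ for $t_1\le t\le t_2$, and so $\mathbb E\,D(x_t)\le1/2$ at these times.

**After the large steps.** Suppose $t_2$ is finite. Markov's inequality gives $\mathbb P(x_{t_2}<\frac34)\le C\rho$. On the complementary event, the iterate stays in $[\frac34,\infty)$ forever. Since $D(x_t)\le2s+5$ always, for $t\ge t_2$ we get
$$\mathbb E\,D(x_t)\le\tfrac14+C\rho\,(2s+5)\le\tfrac14+C\sqrt\rho\le\tfrac12 .$$
Therefore $\mathbb Ex_t\ge1-\mathbb E\,D(x_t)\ge1/2$ at every time. ∎
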